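# Bandit Multiple Testing without Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sampling removes the logarithmic price of testing $n$ treatments at once, provided each treatment yields i.i.d. outcomes. We show that this proviso can be dropped. We give an anytime algorithm that controls the false discovery rate and, within $O(n\Delta^{-2})$ samples up to a doubly logarithmic term, finds most treatments whose effect averages $\Delta$. The effects may change sign and may be chosen by an adversary who watches the experiment. For small, sparse effects, even the leading constant is the optimal constant of the i.i.d. problem. The same algorithm catches effects confined to an unknown window of time, at the cost of an iterated logarithm that we prove necessary, with its constant. Finally, we determine the first-order cost of certifying that a treatment is beneficial on average when other treatments drift. For steady effects it is the geometric mean of the sequential and fixed-sample complexities. For drifting effects it is the fixed-sample complexity.

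## 1 Introduction

Suppose that an experimenter has $n$ candidate treatments, of which $k$ improve on a baseline by at least $\Delta$. She wants to find most of these while controlling the false discovery rate (FDR) [1]. Dividing the measurements evenly requires order $n\Delta^{-2}\log(n/k)$ of them. Jamieson and Jain [2] showed that a bandit algorithm needs only about $n\Delta^{-2}$, the cost of $n$ tests with no correction for multiplicity.

That guarantee assumes that a treatment behaves tomorrow as it did today. In online experiments, one of the main applications of [2], this often fails [3, 4]. Audiences change, novelty wears off, and an effect may depend on how often the treatment has been shown. An adaptive design spends future samples according to past outcomes, so its advantage appears to rest on the assumption. For best-arm identification with adversarial rewards, uniform sampling is in fact optimal [5].

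In this paper we show that multiple testing behaves differently. If the aim is to discover treatments that have a positive effect, the entire gain from adaptivity survives arbitrary time variation. If the aim is to certify that the effect is positive on average, then all, part or none of the gain survives, and we compute how much.

### 1.1 Problem Statement

There are $n\ge2$ arms. At the start of round $t$ the environment assigns to each arm $i$ a distribution on $[-1,1]$ with mean $\mu_{i,t}$. It may use the history $\mathcal F_{t-1}$ and full knowledge of the algorithm. The player draws an arm $I_t$ with $\mathcal F_{t-1}$-measurable probabilities $p_{i,t}$, observes a sample $X_t$ from that arm, and reports a set $\mathcal S_t\subseteq[n]$.

The environment is *oblivious* if all distributions are fixed in advance, and *stationary* if they also do not depend on $t$. Point masses are allowed, so an arbitrary table of potential outcomes is an oblivious environment.

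A *window* is a set of rounds $W=(a,b]=\{a+1,\dots,b\}$. The cumulative effect of arm $i$ on $W$ is $G_i(W)=\sum_{t\in W}\mu_{i,t}$.

**Definition 1 (Null hypotheses).** The *pointwise nulls* and the *average nulls* at time $t$ are
$$\mathcal H_0(t)=\{i:\mu_{i,s}\le0\text{ for all }s\le t\},\qquad \bar{\mathcal H}_0(t)=\{i:G_i(0,t]\le0\}.$$
We write $\mathcal H_1(t)=[n]\setminus\mathcal H_0(t)$.

Rejecting the first asserts that the treatment helped at some time. Rejecting the second asserts that it helped overall. In a stationary environment both reduce to the null of [2].

**Definition 2 (FDR and FWER).** For either null set $\mathcal H$, the FDR at time $t$ is $\mathbb E\big[|\mathcal S_t\cap\mathcal H|/(|\mathcal S_t|\vee1)\big]$. The family-wise error rate (FWER) at time $t$ is $\mathbb P(\mathcal S_t\cap\mathcal H\neq\emptyset)$.

**Definition 3 (Sample complexity).** At horizon $T$, arm $i$ is a *steady target* if $\mu_{i,t}\ge\Delta$ for all $t\le T$, and a *drifting target* if $G_i(0,T]\ge\Delta T$. Fix a type of target, a type of null and an error criterion. Consider the oblivious environments with

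- between $k/2$ and $2k$ targets,
- at most $4k$ arms with $G_i(0,T]>0$, and
- $|\mathcal H_1(T)|\le N$.

For $\alpha\in(0,1/4]$ and $\beta\in[\frac1{2k},1)$, the sample complexity $T^*$ is the least $T$ at which some algorithm, in all these environments, has error rate at most $\alpha$ and misses at most $\beta k$ targets with probability at least $1-\alpha$. The algorithm may know all the parameters.

Taking $\beta=\frac1{2k}$ demands that every target be found. The parameter $N$ counts the arms that are ever positive, including those that turn out to be useless on average.

**Remark 1 (Unknown baseline).** Suppose outcomes $Y$ lie in $[0,1]$ and the control also drifts. To pull arm $i$, toss a fair coin. On heads give treatment $i$ and record $2Y-1$. On tails give the control and record $1-2Y$. Then $\mu_{i,t}$ is the treatment effect at time $t$, so our results cover this case.

### 1.2 Contributions and Informal Summary of Main Results

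| | **Steady targets** | **Drifting targets** |
|---|---|---|
| **Pointwise null** | $2n\Delta^{-2}B$ | $2n\Delta^{-2}B$ |
| **Average null** | $2n\Delta^{-2}\sqrt B\,(\sqrt B+\sqrt L)$ | $2n\Delta^{-2}(\sqrt B+\sqrt L)^2$ |

*Table 1: The value of $T^*$ up to a factor $1+o(1)$ (Theorem 5). Here $B=\log(1/\beta)$, while $L=\log(N/k)$ for FDR and $L=\log N$ for FWER. The first row is also the complexity of the stationary problem.*

One sampling rule gives all our upper bounds. It does not know $\Delta$, $k$, $N$, $\beta$ or the horizon.

**Discovery needs no stationarity.** Jamieson and Jain give four sample complexities, one for each way of pairing FDR or FWER control with finding most or all of the positives. For $k\le n/2$, Theorems 1 and 2 attain all four against an arbitrary environment. The gap $\Delta$ is replaced by the time-averaged effect, and the bounds are non-asymptotic.

**Unknown windows cost an iterated logarithm.** Suppose an arm averages $\Delta$ over some window of length $w$. With probability $1-\beta$ it is reported before the window closes, as soon as $w$ exceeds roughly
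$$2n\Delta^{-2}\Big(\sqrt{\log\log(1/\Delta)}+\sqrt{\log(1/\beta)}\Big)^2 .$$
Theorem 3 shows that this cannot be improved. To first order, adaptivity removes the correction for the number of arms and the number of starting times, but not the correction for the number of time scales.

**Average effects obey a geometric-mean law.** The lower-left entry of Table 1 is the geometric mean of the upper-left and lower-right entries. For example, take $k=n^\gamma$ with $0<\gamma<1$ and $N=n/\log n$, and ask for all targets under FWER control. In units of $2n\Delta^{-2}\log n$, the three complexities are $\gamma$, $\gamma+\sqrt\gamma$ and $(1+\sqrt\gamma)^2$.

### 1.3 Related work

The closest work is [2]. It was preceded by fixed-budget methods that pass arms through a sequence of screening tests [6, 7], and by lower bounds for adaptive sensing [8]. In stationary models with known distributions, [7] identifies sharp constants for support recovery. We borrow the idea of staged screening from these papers. Their analyses use the fact that a signal is still present when it is measured again, which is not true here.

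Later work treats partial recovery [9], e-value methods [10], general hypotheses [11] and changing sets of treatments [12]. The error guarantees of [10] tolerate departures from i.i.d. rewards, but the power guarantees in these papers assume fixed distributions. Confidence sequences for time-varying average effects are also available [13]. Validity under drift was therefore understood. What we add is power, together with matching lower bounds.

Castro and Tánczos [14] study adaptive sensing when the support of a sparse signal moves according to a Markov chain. They test whether any signal is present and do not identify it. Change detection under sampling constraints [15, 16] considers a switch from one fixed distribution to another. We impose no dynamics on the means.

For best-arm identification, [5] shows that no algorithm is optimal in both the stochastic and the adversarial model, and [4] develops robust algorithms for linear bandits. These papers rank arms by their time averages, so they correspond to our average null. They study error exponents, up to constant or logarithmic factors, and do not address multiplicity.

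Several of our tools are standard: importance weighting [17], the CUSUM recursion [18], geometric covers of the time axis [19] and the e-BH procedure [20]. The pigeonhole argument over scales in Theorem 3 is in the spirit of Drucker's work on predicting densities of arbitrary sequences [21].

## 2 Algorithm and Discussion

Fix $\varepsilon,\delta\in(0,1/8]$. All tests use the estimator
$$\widehat G_i(W)=\sum_{t\in W}\frac{X_t\mathbf 1\{I_t=i\}}{p_{i,t}}.$$
We say that arm $i$ is *$K$-watched on $W$* if $p_{i,t}\ge1/K$ for all $t\in W$.

**Blocks.** For integers $r\ge1$ and $u\ge0$, put $w_r=n(1+\varepsilon)^r$ and $b_{r,u}=(u\varepsilon+1+\varepsilon)w_r$. The *block* $Q_{r,u}$ is the set of integers in $(u\varepsilon w_r,\,b_{r,u}]$. A window $W=(a,b]$ lies in the block $Q(W)=Q_{r,u}$, where $r\ge1$ is least with $w_r\ge b-a$ and $u=\lfloor a/(\varepsilon w_r)\rfloor$. Our confidence radius is
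$$\phi(K,Q,x)=\sqrt{2K|Q|x}+Kx .$$

**Stages.** Let $\rho=\varepsilon^{-3}$ and $n_j=n\rho^{-j}$, and let $J$ be least with $n_J\le1$. Put
$$K_0=\frac n{1-2\varepsilon},\qquad K_j=\frac{2^jn_j}\varepsilon\quad(j\ge1),\qquad m_j=\Big\lceil\frac{\delta n_{j+1}}4\Big\rceil,$$
$$\Lambda_j(Q_{r,u})=\log\frac{600(2\rho)^{j+1}}{\varepsilon^2\delta^2}+\begin{cases}\frac2{m_j}\log r,&u=0,\\[2pt](1+\varepsilon)\log r+\frac2{m_j}\log b_{r,u},&u\ge1.\end{cases}$$

**Confirmation.** Let $\Lambda_*(Q_{r,u})=\log\big(12n^2r^2(u+1)^2/\delta\big)$. Arm $i$ is *confirmed at height $h$ by time $t$* if there are a block $Q$, a positive integer $K\le2n$ and a window $W\subseteq Q\cap(0,t]$ such that $i$ is $K$-watched on $W$ and
$$\widehat G_i(W)\ge h+\phi(K,Q,\Lambda_*(Q)).$$

> **Algorithm 1.** Start with $\mathcal S_0=\mathcal A_1=\dots=\mathcal A_J=\emptyset$. In round $t=1,2,\dots$:
>
> 1. **Pull.** Give arm $i$ probability
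> $$\frac1{K_0}+\sum_{j=1}^{J-1}\frac{\mathbf 1\{i\in\mathcal A_j\}}{K_j}+\frac{\varepsilon\,\mathbf 1\{i\in\mathcal S_{t-1}\}}{|\mathcal S_{t-1}|\vee1},$$
> spread any remaining probability evenly, and draw $I_t$.
> 2. **Test.** For $0\le j<J$, arm $i$ *fires at stage $j$ in block $Q$* if it is $K_j$-watched on a window $W\subseteq Q$ ending at $t$ and $\widehat G_i(W)\ge\phi(K_j,Q,\Lambda_j(Q))$.
> 3. **Promote.** Set $\mathcal S_t=\mathcal S_{t-1}$. For $j=1,\dots,J$ in turn, reset $\mathcal A_j$ to the set of arms outside $\mathcal S_t$ that have fired, now or earlier, at stage $j-1$ in a block containing $t$. If $|\mathcal A_j|\ge n_j$, move all of $\mathcal A_j$ into $\mathcal S_t$, leaving $\mathcal A_j$ empty.
> 4. **Report** $\mathcal S_t$ for FDR control. For FWER control, report the set $\mathcal R_t$ of arms confirmed at height $0$ by time $t$.

After each round $|\mathcal A_j|<n_j$, so the probabilities in Step 1 sum to at most $(1-2\varepsilon)+\sum_{j\ge1}\varepsilon2^{-j}+\varepsilon=1$. Also $p_{i,t}\ge1/(2n)$ always. Hence $|\widehat G_i(W)|\le2nt$, and only finitely many blocks need to be checked in a round.

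### 2.1 False alarm control

**An overflow is evidence.** Stage $j$ has room for fewer than $n_j$ arms. The thresholds ensure that, with high probability, nulls never occupy a $\delta/2$ fraction of that room. When a stage fills up, its occupants can therefore be reported together. This also empties the stage, so an adversary cannot block the promotion of one arm by crowding the stage with others.

A union bound over time is needed only for the event that $m_j$ nulls occupy a stage together. This is why the time-dependent term of $\Lambda_j$ is divided by $m_j$.

### 2.2 Sampling strategy and statistical power

The algorithm does not rely on the past to predict the future. It relies on the fact that a cumulative effect cannot jump. If $G_i$ rises by $\Delta w$ over a window, we can cut that rise into consecutive pieces of nearly any sizes we like. The piece needed to pass stage $j$ is of order $\sqrt{K_jw}$, up to logarithms, and $K_j$ decays geometrically. All later stages together therefore need only an $O(\varepsilon)$ fraction of what stage $0$ needs. With $x_j=\log(2^{j+2}/\beta)$, the total is
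$$\Gamma(Q,\beta)=\sum_{j=0}^{J-1}\Big(\phi(K_j,Q,\Lambda_j(Q))+\phi(K_j,Q,x_j)+1\Big).$$

### 2.3 Certifying average effects

The variance of $\widehat G_i(0,t]$ is governed by $V_{i,t}=\sum_{s\le t}1/p_{i,s}$. When few arms are ever positive, this sum nearly stops growing once arm $i$ enters $\mathcal S_t$. Later sampling cannot undo the variance accumulated before that time, which is the source of the geometric mean in Table 1. The next procedure uses the data of Algorithm 1 and takes no further samples.

> **Algorithm 2.** At time $t$, put $h_t=\Gamma(Q((0,t]),\delta)$, and let $\mathcal C_t$ be the set of arms confirmed at height $h_t$ by time $t$. With $\lambda_r=(1+\varepsilon)^{r-1}/\sqrt{nt}$, compute
> $$E_{i,t}=\sum_{r\ge1:\ \lambda_r\le\varepsilon/(2n)}\frac{\exp\big(\lambda_r\widehat G_i(0,t]-(1+\varepsilon)\lambda_r^2V_{i,t}/2\big)}{r(r+1)}.$$
> For FDR control, report the largest $\bar{\mathcal S}_t\subseteq\mathcal C_t$ such that $|\bar{\mathcal S}_t|\,E_{i,t}\ge2|\mathcal S_t|/\delta$ for all $i\in\bar{\mathcal S}_t$. For FWER control, report $\bar{\mathcal R}_t=\{i\in\mathcal C_t:E_{i,t}\ge2|\mathcal S_t|/\delta\}$.

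These are the e-BH and Bonferroni rules with the number of hypotheses replaced by $2|\mathcal S_t|$. The power of Algorithm 1 justifies the replacement. An arm whose cumulative effect ever rises by $h_t$ is likely to be in $\mathcal S_t$, so $2|\mathcal S_t|$ is likely to bound the number of such arms.

## 3 Main Results

We write $C$ for absolute constants and $c_\varepsilon$ for sufficiently large constants depending only on $\varepsilon$. Let $\nu=\max\{1,\delta\sqrt n\}$. For a window $W=(a,b]$ of length $w\ge n$, define
$$\ell(W)=c_\varepsilon\log\frac1\delta+\begin{cases}c_\varepsilon\,\nu^{-1}\log\log(3w/n),&a=0,\\[2pt]\log\log(3w/n)+c_\varepsilon\,\nu^{-1}\log b,&a>0.\end{cases}$$

**Theorem 1 (FDR, pointwise null).** *In every environment, Algorithm 1 satisfies*
$$\mathbb E\Big[\sup_t\frac{|\mathcal S_t\cap\mathcal H_0(t)|}{|\mathcal S_t|\vee1}\Big]\le\delta .$$
*Let $\Delta\in(0,1]$ and $\beta\in(0,1)$, and let $W=(a,b]$ have length $w\ge n$ with*
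$$w\ge\big(1+C(\varepsilon+\Delta)\big)\,2n\Delta^{-2}\Big(\sqrt{\ell(W)}+\sqrt{\log(1/\beta)}\Big)^2.\tag{1}$$
*Then $\mathbb P\big(G_i(W)\ge\Delta w,\ i\notin\mathcal S_b\big)\le\beta$ for every arm $i$.*

The supremum is inside the expectation, so FDR is controlled under any stopping rule. Discoveries are never withdrawn. The power bound assumes nothing about the other arms, or about arm $i$ beyond its average on $W$.

**Theorem 2 (FWER, pointwise null).** *In every environment, with probability at least $1-\delta$ we have $\mathcal R_t\cap\mathcal H_0(t)=\emptyset$ for all $t$. There is also an event $\mathcal E_1$ of probability at least $1-\delta/2$ with the following property. If (1) holds, $k\ge1$, and*
$$w\ge c_\varepsilon\,k\Delta^{-2}\log\frac{n\,b\,\log(3w/n)}{\delta\beta w},\tag{2}$$
*then $\mathbb P\big(\mathcal E_1,\ |\mathcal H_1(b)|\le k,\ G_i(W)\ge\Delta w,\ i\notin\mathcal R_b\big)\le2\beta$ for every arm $i$.*

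To compare with [2], take $W=(0,T]$ and suppose that each of the $k$ non-null arms averages at least $\Delta$. Choose $\beta=\delta$ to find most of them, or $\beta=\delta/k$ to find all of them. For constant $\delta$, and ignoring doubly logarithmic terms, the sufficient sample sizes are:

| | FDR | FWER |
|---|---|---|
| most | $n\Delta^{-2}$ | $(n+k\log n)\Delta^{-2}$ |
| all | $n\Delta^{-2}\log(2k)$ | $(n\log(2k)+k\log n)\Delta^{-2}$ |

For $k\le n/2$ these are the four rates of [2]. For windows starting at zero, the doubly logarithmic term in (1) is moreover divided by $\nu$. The next theorem shows that no such saving is possible for general windows.

**Theorem 3 (Lower bound for unknown windows).** *Let $\delta\le\varepsilon/16$, and let $R$ be an integer with $\log(R\wedge n)>c_\varepsilon$. Consider any algorithm whose FDR for the pointwise null is at most $\delta$ at all times in all oblivious environments. There is a window $W=(a,b]$, of length $w\ge n2^R$ and with $b\le n4^R$, for which the following holds.*

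*Let $\Delta\in(0,\varepsilon]$ and $\log(1/\beta)>c_\varepsilon$. Suppose that, for each $i$, $\mathbb P(i\in\mathcal S_b)\ge1-\beta$ in the $\pm1$-valued environment where $\mu_{i,t}=\Delta$ on $W$ and all other means are zero. Then*
$$(1+C\varepsilon)\,w\ge2n\Delta^{-2}\Big(\sqrt{\log(R\wedge n)-c_\varepsilon}+\sqrt{\log(1/\beta)-c_\varepsilon}\Big)^2 .$$

If $R\le\delta\sqrt n$, this window has $\ell(W)=\log R+O_{\varepsilon,\delta}(1)$. The lower bound then agrees with (1) up to a factor $1+C\varepsilon$ and additive constants under the roots.

We now turn to average effects.

**Theorem 4 (FDR and FWER, average null).** *In every oblivious environment and at every fixed time $t$, the FDR of $\bar{\mathcal S}_t$ and the FWER of $\bar{\mathcal R}_t$ for the average null are at most $4\delta$.*

**Theorem 5 (Exact sample complexities).** *In Definition 3, fix $\alpha$. Put $B=\log(1/\beta)$, with $L=\log(N/k)$ for FDR and $L=\log N$ for FWER. Let $n\to\infty$ with*
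$$B\to\infty,\qquad 8k\le N\le n/\log n,\qquad e^{-n}\le\Delta=o\big(1/\sqrt{\log n}\big).$$
*Define $T_{\rm seq}=2n\Delta^{-2}B$ and $T_{\rm fix}=2n\Delta^{-2}(\sqrt B+\sqrt L)^2$. Then*
$$T^*=(1+o(1))\times\begin{cases}T_{\rm seq}&\text{for the pointwise null and either type of target,}\\ \sqrt{T_{\rm seq}T_{\rm fix}}&\text{for the average null and steady targets,}\\ T_{\rm fix}&\text{for the average null and drifting targets.}\end{cases}$$
*The first lower bound holds even if only stationary environments are allowed. With $\delta=\alpha/10$, Algorithms 1 and 2 attain all three values within a factor $1+C\varepsilon$ for large $n$.*

The quantity $T_{\rm fix}$ is the usual first-order sample size for $n$ fixed-sample tests of level $e^{-L}$ and power $1-e^{-B}$. Uniformly random sampling attains it with $n$ in place of $N$ (Appendix G). So if $N=n/\log n$ and $k=n^\gamma$ with $\gamma<1$, adaptivity gives no first-order gain in the last case.

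At the other extreme, if $N=O(k)$ and the criterion is FDR, the three values coincide. On a stationary instance with $k$ effects of size at least $\Delta$, our method is then as fast, to first order, as the best method that assumes stationarity. Its FDR guarantee for average effects still holds under any oblivious drift.

These results have limits. We do not recover the bound of [2] that depends on each individual gap. Theorem 4 covers neither stopping rules nor environments that react to the player. The constants are sharp only for small effects. We have not optimized lower-order terms, and we report no experiments.

## A Analysis Preliminaries

For a sign $\sigma$, let $D^\sigma(i,K,Q,x)$ be the event that arm $i$ is $K$-watched on some window $W\subseteq Q$ with
$$\sigma\big(\widehat G_i(W)-G_i(W)\big)\ge\phi(K,Q,x).$$
For different arms these events are dependent, through both the algorithm and the environment. Their probability bounds nevertheless multiply, because only one arm is pulled in each round.

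**Lemma 1.** *For distinct arms $i_1,\dots,i_m$, blocks $Q_l$, levels $x_l>0$ and $K\ge1$,*
$$\mathbb P\Big(\bigcap_{l=1}^mD^\sigma(i_l,K,Q_l,x_l)\Big)\le\prod_{l=1}^m2e^{-x_l}.$$

*Proof.* Put $v_l=|Q_l|/K$ and $h_l=\phi(K,Q_l,x_l)/K=\sqrt{2v_lx_l}+x_l$. Starting from $U_{l,0}=0$, define
$$\xi_{l,t}=\mathbf 1\{t\in Q_l,\ p_{i_l,t}\ge1/K,\ U_{l,t-1}<h_l\},\qquad Z_{l,t}=\frac{\sigma\xi_{l,t}X_t\mathbf 1\{I_t=i_l\}}{Kp_{i_l,t}},$$
$$z_{l,t}=\mathbb E[Z_{l,t}\mid\mathcal F_{t-1}]=\frac{\sigma\xi_{l,t}\mu_{i_l,t}}K,\qquad U_{l,t}=(U_{l,t-1}+Z_{l,t}-z_{l,t})_+ .$$
Then $|Z_{l,t}|\le1$ and $\mathbb E[Z_{l,t}^2\mid\mathcal F_{t-1}]\le\xi_{l,t}/K$. The value $U_{l,t}$ is at least the sum of $Z_{l,s}-z_{l,s}$ over any window ending at $t$. So on $D^\sigma(i_l,K,Q_l,x_l)$ it reaches $h_l$, after which it stays constant.

Fix $\lambda_l>0$ and let $\psi(\lambda)=e^\lambda-1-\lambda$. In round $t$, put $c_l=U_{l,t-1}-z_{l,t}$ and $\theta_l=\tanh(\lambda_lc_l)$. Both are $\mathcal F_{t-1}$-measurable. We have
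$$\cosh(\lambda_lU_{l,t})\le\cosh\big(\lambda_l(c_l+Z_{l,t})\big)=\cosh(\lambda_lc_l)(1+Y_l),$$
where, by the power series,
$$Y_l=\cosh(\lambda_lZ_{l,t})-1+\theta_l\sinh(\lambda_lZ_{l,t})\le\lambda_l\theta_lZ_{l,t}+\psi(\lambda_l)Z_{l,t}^2 .$$
At most one $Y_l$ is nonzero, so $\prod_l(1+Y_l)=1+\sum_lY_l$. The conditional mean of this product is therefore at most $\prod_l\exp\big(\lambda_l\theta_lz_{l,t}+\psi(\lambda_l)\xi_{l,t}/K\big)$. Convexity of $\log\cosh$ gives
$$\cosh(\lambda_lc_l)\,e^{\lambda_l\theta_lz_{l,t}}\le\cosh(\lambda_lU_{l,t-1}).$$
It follows that
$$\prod_l\cosh(\lambda_lU_{l,t})\exp\big(-\psi(\lambda_l)\,|Q_l\cap(0,t]|/K\big)$$
is a supermartingale with initial value $1$.

Markov's inequality, applied after the last block ends, bounds the probability in the lemma by $\prod_l2\exp(\psi(\lambda_l)v_l-\lambda_lh_l)$. Take $\lambda_l=h_l/(v_l+h_l/3)$ and use $\psi(\lambda)\le\lambda^2/(2-2\lambda/3)$ for $0<\lambda<3$. Each exponent is then at most $-h_l^2/(2v_l+2h_l/3)\le-x_l$. ∎

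## B Anytime Control of the False Discovery Proportion

Let $\mathcal E_1$ be the following event: for all $t$ and all $0\le j<J$, fewer than $\delta n_{j+1}/2$ arms of $\mathcal H_0(t)$ have fired by time $t$ at stage $j$ in a block containing $t$.

**Lemma 2.** *We have $\mathbb P(\mathcal E_1)\ge1-\delta/2$. On $\mathcal E_1$, for all $t$,*
$$|\mathcal S_t\cap\mathcal H_0(t)|\le\tfrac\delta2|\mathcal S_t|\qquad\text{and}\qquad|\mathcal S_t|\le2|\mathcal H_1(t)|.$$

*Proof.* Fix $j$. Write $m=m_j$, $D(i,Q)=D^+(i,K_j,Q,\Lambda_j(Q))$ and $\eta=8\delta^2/(600(2\rho)^{j+1})$. If $i\in\mathcal H_0(t)$ fires in $Q$ by time $t$, the window involved has $G_i(W)\le0$, so $D(i,Q)$ occurs.

*Blocks with $u=0$.* Let $r$ be least with $t\in Q_{r,0}$. The firing threshold of $Q_{r',0}$ is nondecreasing in $r'$, and all windows seen by time $t$ lie in $Q_{r,0}$. So if a null arm $i$ has fired by time $t$ in any such block containing $t$, then $D(i,Q_{r,0})$ occurs. Since $2e^{-\Lambda_j(Q_{r,0})}\le\eta r^{-2/m}$, Lemma 1 shows that this happens to $m$ arms at some common time with probability at most $\binom nm\eta^m\sum_rr^{-2}$.

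*Blocks with $u\ge1$.* A round $t$ lies in at most $2/\varepsilon$ blocks of each scale $r$, and each of them has $b_{r,u}\ge t$. Also $\sum_rr^{-1-\varepsilon}\le2/\varepsilon$. The sum of $2e^{-\Lambda_j(Q)}$ over these blocks is thus at most $\eta t^{-2/m}$. Apply Lemma 1 and sum over $t$, over sets of $m$ arms, and over one block for each arm. The probability that at some time $t$ there are $m$ nulls that have fired in such blocks is at most $\binom nm\eta^m\sum_tt^{-2}$.

Since $m\ge\delta n\rho^{-j-1}/4$, we have $en\eta/m\le0.15\,\delta2^{-j-1}<1$. The two probabilities therefore total at most $\frac{\pi^2}3(en\eta/m)^m\le\frac\delta2\,2^{-j-1}$. Outside these two events, at most $2(m-1)<\delta n_{j+1}/2$ nulls are counted at any time. Summing over $j$ proves the first claim.

The set $\mathcal S_t$ is a disjoint union of batches moved in Step 3. A batch moved from $\mathcal A_{j+1}$ at time $s\le t$ has at least $n_{j+1}$ members. On $\mathcal E_1$, fewer than $\delta n_{j+1}/2$ of them lie in $\mathcal H_0(s)$, which contains $\mathcal H_0(t)$. This gives the first inequality, and the second follows from it. ∎

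## C Proof of Theorem 1

The FDR bound follows from Lemma 2, since the supremum is at most $\delta/2$ on $\mathcal E_1$ and at most $1$ otherwise. For power we need two lemmas.

**Lemma 3.** *Fix an arm $i$ and a block $Q$. With probability at least $1-\beta$, every window $(a,b]\subseteq Q$ with $G_i(a,b]\ge\Gamma(Q,\beta)$ has $i\in\mathcal S_b$.*

*Proof.* By Lemma 1, with probability at least $1-\sum_j2e^{-x_j}\ge1-\beta$, none of the events $D^-(i,K_j,Q,x_j)$ occurs. Work on this event, and suppose that such a window has $i\notin\mathcal S_b$.

Let $\gamma_j=\phi(K_j,Q,\Lambda_j(Q))+\phi(K_j,Q,x_j)$. Put $t_0=a$, and let $t_{j+1}$ be the first time with $G_i(t_j,t_{j+1}]\ge\gamma_j$. Each piece overshoots by less than $1$, and $\Gamma=\sum_j(\gamma_j+1)$. Hence these times exist and $t_0<\dots<t_J\le b$.

We show by induction that $i$ is $K_j$-watched on $(t_j,b]$ for $j<J$. This always holds for $j=0$. If it holds for $j$, then
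$$\widehat G_i(t_j,t_{j+1}]>\gamma_j-\phi(K_j,Q,x_j)=\phi(K_j,Q,\Lambda_j(Q)),$$
so $i$ fires at stage $j$ in $Q$ at time $t_{j+1}$. It is then placed in $\mathcal A_{j+1}$ in every round from $t_{j+1}$ to $b$. It stays there at the end of each of these rounds, because $i\notin\mathcal S_b$. This gives the inductive step.

In the same way, $i$ is placed in $\mathcal A_J$ at time $t_J$. As $n_J\le1$, it is moved to $\mathcal S_{t_J}$, a contradiction. ∎

**Lemma 4.** *Let $W=(a,b]$ have length $w\ge n/\varepsilon$, and put $y=\sqrt{\ell(W)}+\sqrt{\log(1/\beta)}$. Then*
$$\Gamma(Q(W),\beta)\le(1+C\varepsilon)\sqrt{2nw}\,y+Cny^2 .$$

*Proof.* The block $Q=Q(W)=Q_{r,u}$ satisfies
$$|Q|\le(1+4\varepsilon)w,\qquad r\le\frac2\varepsilon\log\frac{3w}n,\qquad b_{r,u}\le2b,\qquad u+1\le\frac{2b}{\varepsilon w}.\tag{3}$$
Write $\ell=\ell(W)$. Let $\theta=2\log\log(3w/n)$ if $a=0$, and $\theta=2\log b$ otherwise. By (3), when the constant $c_\varepsilon$ in $\ell$ is large enough,
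$$\Lambda_j(Q)\le(1+\varepsilon)(j+1)\ell+\frac\theta{m_j},\qquad x_j\le\log\frac1\beta+\varepsilon^2(j+1)\ell,\qquad\frac\theta\nu\le\varepsilon^6\ell .$$

Since $K_j=2^j\varepsilon^{3j-1}n$ for $j\ge1$,
$$\sum_{j<J}\sqrt{(j+1)K_j}\le(1+C\varepsilon)\sqrt n .$$
Next, $K_j/m_j\le2^{j+2}/(\varepsilon^4\delta)$ for all $j$. Also $2^{J-1}\le\sqrt n$, because $\rho^{J-1}<n$. Using either these bounds or $m_j\ge1$, whichever is better, we get
$$\sum_{j<J}\sqrt{K_j/m_j}\le C\varepsilon^{-2}\sqrt{n/\nu}.$$
Together these estimates give
$$Y:=\sum_{j<J}\Big(\sqrt{K_j\Lambda_j(Q)}+\sqrt{K_jx_j}\Big)\le(1+C\varepsilon)\sqrt n\,y .$$
The claim follows from $\Gamma\le\sqrt{2|Q|}\,Y+Y^2+J$ and $J\le n\le ny^2$. ∎

Now write (1) as $w\ge2\kappa^2n\Delta^{-2}y^2$ with $\kappa\ge1$. It implies $w\ge n/\varepsilon$, so Lemma 4 gives $\Gamma/(\Delta w)\le(1+C\varepsilon+C\Delta)/\kappa$. If the constant in (1) is large enough, then
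$$\Gamma(Q(W),\beta)\le(1-\varepsilon)\Delta w.\tag{4}$$
Lemma 3 completes the proof. ∎

## D Proof of Theorem 2

Let $\mathcal E_2$ be the event that $D^+(i,K,Q,\Lambda_*(Q))$ fails for all arms, all integers $1\le K\le2n$ and all blocks. By Lemma 1,
$$\mathbb P(\mathcal E_2^c)\le2n^2\sum_{r\ge1,\,u\ge0}\frac{2\delta}{12n^2r^2(u+1)^2}\le\delta .$$
On $\mathcal E_2$, an arm confirmed at height $h$ by time $t$ has $G_i(W)>h$ for some window $W\subseteq(0,t]$. Taking $h=0$ proves the FWER bound.

For power we prove the stronger statement
$$\mathbb P\Big(\mathcal E_1,\ |\mathcal H_1(b)|\le k,\ G_i(W)\ge\Delta w,\ i\text{ is not confirmed at height }\tfrac{\varepsilon\Delta w}2\text{ by time }b\Big)\le2\beta.\tag{5}$$
Let $Q=Q(W)$ and $K=\min\{2n,\lceil2k/\varepsilon\rceil\}$. Exclude the failure event of Lemma 3 and the event $D^-(i,K,Q,\log(2/\beta))$. Each has probability at most $\beta$.

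Suppose the first three conditions in (5) hold, and let $s$ be the first time with $G_i(a,s]\ge\Gamma(Q,\beta)$. Then $i\in\mathcal S_s$, and (4) gives $G_i(s,b]\ge\varepsilon\Delta w-1>0$. By Lemma 2, $|\mathcal S_t|\le2k$ for $t\le b$, so $i$ is $K$-watched on $(s,b]$. Hence
$$\widehat G_i(s,b]-\phi(K,Q,\Lambda_*(Q))\ge\varepsilon\Delta w-1-2\phi(K,Q,x),\qquad x=\Lambda_*(Q)+\log(2/\beta).$$
By (2) and (3), $1\le Kx\le\varepsilon^2\Delta^2w/1000$ and $|Q|\le2w$. The right side is therefore at least $\varepsilon\Delta w/2$. ∎

## E Proof of Theorem 3

The proof first finds a window on which the algorithm rarely raises the sampling rate of a null arm. It then changes measure twice, using Lemma 5 of Appendix H.

Let $i$ be a uniformly random arm, hidden from the algorithm. For a window $U$, let $d(U)$ be the number of pulls of $i$ in $U$, multiplied by $n/|U|$. Let $\mathbb P_0$ be the law when all outcomes are fair signs. Under $\mathbb P_0$ the arm $i$ is independent of the game, so $\mathbb E_0\,d(U)=1$.

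**Choosing the window.** For $R\le r\le2R$, split $(0,n4^R]$ into consecutive windows of length $n2^r$. Let $\Phi_r$ be the average of $\mathbb E_0\sqrt{d(U)}$ over these windows. By Jensen's inequality $0\le\Phi_r\le1$, so $\Phi_{r+1}-\Phi_r\le1/R$ for some $r<2R$. Some window of length $n2^{r+1}$, with first half $W^-$ and second half $W=(a,b]$, therefore satisfies $\mathbb E_0\,g\le1/R$, where
$$g=\sqrt{\frac{d(W^-)+d(W)}2}-\frac{\sqrt{d(W^-)}+\sqrt{d(W)}}2\ge0 .$$
If $d(W^-)\le1+\varepsilon$ and $d(W)>1+2\varepsilon$, then
$$g\ge\frac{\big(\sqrt{d(W)}-\sqrt{d(W^-)}\big)^2}{8\sqrt{d(W)}}\ge\frac{\varepsilon^2}{72}.$$
Define
$$F_1=\{d(W^-)\le1+\varepsilon\}\cap\big(\{d(W)>1+2\varepsilon\}\cup\{\mathcal S_b=\{i\}\}\big).$$
By Markov's inequality and the independence of $i$,
$$\mathbb P_0(F_1)\le\frac{72}{\varepsilon^2R}+\frac1n\le\frac{73}{\varepsilon^2(R\wedge n)}.\tag{6}$$

**First change of measure.** Let $\mathbb P_\theta$ give arm $i$ the mean $\theta$ on $W$, with all other means zero. Put $m=(1+2\varepsilon)w/n$. The event $F_1$ is determined by the game stopped as in Lemma 5. Let $y$ be the largest number in $(0,\Delta]$ with
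$$(1+3\varepsilon)\,my^2/2\le\log(R\wedge n)-c_\varepsilon.\tag{7}$$
If $\mathbb P_y(F_1)\ge\varepsilon/8$, then Lemma 5 contradicts (6) for large $c_\varepsilon$. Hence $\mathbb P_y(F_1)<\varepsilon/8$.

**Second change of measure.** The laws $\mathbb P_y$ and $\mathbb P_0$ agree before $W$, so Markov's inequality gives $\mathbb P_y(d(W^-)\le1+\varepsilon)\ge\varepsilon/2$. If $i\in\mathcal S_b$ and $\mathcal S_b\ne\{i\}$, at least half of the discoveries are false. By FDR control this has $\mathbb P_y$-probability at most $2\delta\le\varepsilon/8$. Consequently
$$F_2=\{d(W)\le1+2\varepsilon,\ i\notin\mathcal S_b\}$$
has $\mathbb P_y(F_2)\ge\varepsilon/2-\varepsilon/8-\varepsilon/8=\varepsilon/4$. By assumption $\mathbb P_\Delta(F_2)\le\beta$, so Lemma 5 yields
$$(1+3\varepsilon)\,m(\Delta-y)^2/2\ge\log(1/\beta)-c_\varepsilon>0.\tag{8}$$
In particular $y<\Delta$, so (7) is an equality. Adding the square roots of (7) and (8) proves the theorem. ∎

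## F Proof of Theorem 4

Let $|\lambda|\le\varepsilon/(2n)$. Each increment of $\lambda\widehat G_i$ has absolute value at most $\varepsilon$ and conditional second moment at most $\lambda^2/p_{i,s}$. Since $e^z\le1+z+(1+\varepsilon)z^2/2$ for $|z|\le\varepsilon$, conditioning on one round at a time gives
$$\mathbb E\exp\Big(\lambda\big(\widehat G_i(0,t]-G_i(0,t]\big)-(1+\varepsilon)\lambda^2V_{i,t}/2\Big)\le1.\tag{9}$$
Thus $\mathbb E\,E_{i,t}\le1$ for $i\in\bar{\mathcal H}_0(t)$.

Let $\mathcal M$ be the set of arms with $G_i(W)\ge h_t$ for some window $W\subseteq(0,t]$. This set is deterministic because the environment is oblivious. By Lemma 3, each of its members lies in $\mathcal S_t$ with probability at least $1-\delta$. By Markov's inequality, $2|\mathcal S_t|\ge|\mathcal M|$ with probability at least $1-2\delta$. On $\mathcal E_2$ we also have $\mathcal C_t\subseteq\mathcal M$.

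Both facts hold with probability at least $1-3\delta$. When they do, the false discovery proportion of $\bar{\mathcal S}_t$ and the indicator of $\bar{\mathcal R}_t\cap\bar{\mathcal H}_0(t)\ne\emptyset$ are each at most
$$\frac\delta{|\mathcal M|\vee1}\sum_{i\in\mathcal M\cap\bar{\mathcal H}_0(t)}E_{i,t}.$$
This quantity has mean at most $\delta$. ∎

## G Proof of Theorem 5

Write $T^\circ$ for the value claimed in the case under consideration. The assumptions give $B,L\le\log n$, $k\to\infty$ and $N=o(n)$.

### Upper bounds

Fix $\varepsilon$ and take $\delta=\alpha/10$. Theorems 1, 2 and 4 give the error control. Put $\beta'=\delta\beta$, $B'=\log(1/\beta')$ and $\tau=\lceil(1+C_1\varepsilon)T_{\rm seq}\rceil$, where $C_1$ is a large absolute constant.

Consider a window $(0,w]$ with $\tau\le w=O(T_{\rm fix})$. Since $\Delta\ge e^{-n}$, we have $\log\log(3w/n)=O(\log n)$, and so $\ell((0,w])=O_{\varepsilon,\delta}(1)$. For large $n$, condition (1) then holds with $\beta'$ in place of $\beta$. Condition (2) holds with $\beta'$ and with $N$ in place of $k$, because its right side is $O_{\varepsilon,\delta}(N\Delta^{-2}\log n)=o(T_{\rm seq})$.

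We will assign to each target a failure event whose intersection with $\mathcal E_1$ has probability at most $4\beta'$. There are at most $2k$ targets. By Markov's inequality, with probability at least $1-\delta/2-8\delta\ge1-\alpha$, the event $\mathcal E_1$ holds and at most $\beta k$ targets fail. It then suffices to show that all remaining targets are reported.

For the pointwise null, take $T=\tau$ and apply Theorem 1 or 2.

For the average null, take $T=\lceil(1+C_2\varepsilon)T^\circ\rceil\ge\tau$, where $C_2\ge C_1$ is a large absolute constant. Put $\bar V=(1+3\varepsilon)n\tau$ for steady targets and $\bar V=(1+3\varepsilon)nT$ for drifting targets. A target $i$ fails if any of the following three statements is false.

1. **$i\in\mathcal C_T$.** Lemma 4 gives $h_T=O_{\varepsilon,\delta}(\sqrt{nT})=o(\Delta T)$. By (5), this statement fails together with $\mathcal E_1$ with probability at most $2\beta'$.

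2. **$V_{i,T}\le\bar V$.** For drifting targets this always holds, since $V_{i,T}\le K_0T$. A steady target lies in $\mathcal S_\tau$ except with probability $\beta'$, by Theorem 1. In that case, on $\mathcal E_1$, we have $V_{i,T}\le K_0\tau+2NT/\varepsilon$. This is at most $\bar V$ for large $n$, because $T/\tau=O(\sqrt{\log n})$ and $N\le n/\log n$.

3. **If $V_{i,T}\le\bar V$, then $\widehat G_i(0,T]\ge\Delta T-(1+\varepsilon)\sqrt{2\bar VB'}$.** Apply (9) with $\lambda=-\sqrt{2B'/\bar V}$, which is allowed because $n|\lambda|=O(\Delta)$. By Markov's inequality the statement fails with probability at most $\beta'$.

Let $L'=L+\varepsilon^2(B+L)$. For large $n$ we have $\sqrt{B'}+\sqrt{L'}\le(1+2\varepsilon)(\sqrt B+\sqrt L)$. Also
$$\Delta^{-1}\sqrt{2\bar V}\,(\sqrt B+\sqrt L)=\sqrt{T_{\rm fix}\bar V/n}.$$
For both types of target, our choice of $T$ therefore gives $\Delta T\ge(1+\varepsilon)\sqrt{2\bar V}(\sqrt{B'}+\sqrt{L'})$. A target that does not fail thus has
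$$\widehat G_i(0,T]\ge(1+\varepsilon)\sqrt{2\bar VL'} .$$

Put $\lambda^*=\sqrt{2L'/\bar V}$. For large $n$ it lies in $[\lambda_1,\varepsilon/(2n)]$, since $\bar V\le2nT$, $L'\ge1$ and $n\lambda^*=O(\Delta\sqrt{\log n})$. Choose $r$ with $\lambda^*/(1+\varepsilon)<\lambda_r\le\lambda^*$. Then
$$\frac{L'}{\lambda_r}+\frac{(1+\varepsilon)\lambda_r\bar V}2\le(1+\varepsilon)\sqrt{2\bar VL'},$$
so $E_{i,T}\ge e^{L'}/(r(r+1))$. Since $\lambda^*\sqrt{nT}=O(B+L)$, we have $r=O_\varepsilon(\log(B+L))$. Hence $E_{i,T}\ge16e^L/\delta$ for large $n$.

On $\mathcal E_1$ we have $2|\mathcal S_T|\le4N$. For FWER, $e^L=N$, so every target that does not fail lies in $\bar{\mathcal R}_T$. For FDR, $e^L=N/k$, and at least $k/2-\beta k\ge k/4$ targets do not fail. They form a set satisfying the condition in Algorithm 2. That condition is preserved under unions, so they all lie in $\bar{\mathcal S}_T$. This proves the upper bounds.

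For uniformly random sampling, take $\mathcal C_T=[n]$ and replace $2|\mathcal S_T|$ by $n$. Error control follows from (9) as in Appendix F, with $\mathcal M=[n]$. The computation for drifting targets then gives $T_{\rm fix}$ with $n$ in place of $N$, as stated in Section 3.

### Lower bounds

Fix $\eta\in(0,1)$, and suppose that along a subsequence some algorithm succeeds at a horizon $T\le(1-\eta)T^\circ$.

**The environment.** Outcomes are $\pm1$. Independently for each arm, declare it a *target* with probability $k/n$, a *hybrid* with probability $k/n$, a *decoy* with probability $d/n$, and *idle* otherwise. The means change at most once, after round $s$:

| | target | hybrid | decoy | idle |
|---|---|---|---|---|
| $t\le s$ | $y$ | $0$ | $-x$ | $0$ |
| $t>s$ | $z$ | $z$ | $z$ | $0$ |

(i) For $T^\circ=T_{\rm seq}$, take $s=T$, $y=\Delta$, $x=0$ and $d=n/4$. This environment is stationary up to time $T$, so the resulting bound applies to every null and every type of target. We may therefore assume in the other two cases that $T\to\infty$ and $L\to\infty$, since bounded $L$ gives $T^\circ\sim T_{\rm seq}$.

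(ii) For the average null and steady targets, take $d=N/4$ and
$$y=z=\Delta,\qquad x=\Delta\sqrt{L/B},\qquad s=\Big\lceil\frac{T\sqrt B}{\sqrt B+\sqrt L}\Big\rceil .$$

(iii) For the average null and drifting targets, take $d=N/4$, $s=\lfloor(1-\eta/4)T\rfloor$ and
$$y=\frac{\Delta T}s\,\frac{\sqrt B}{\sqrt B+\sqrt L},\qquad x=\frac{\Delta T}s\,\frac{\sqrt L}{\sqrt B+\sqrt L},\qquad z=\frac{xs}{T-s}.$$

In each case all means tend to zero and the decoys are null. The arms labelled targets are exactly the targets of Definition 3. Substituting $T\le(1-\eta)T^\circ$ shows that, for large $n$,
$$\frac{sy^2}{2n}\le\Big(1-\frac\eta2\Big)B,\qquad\frac{sx^2}{2n}\le\Big(1-\frac\eta2\Big)L.\tag{10}$$
Since $k\to\infty$ and $N\ge8k$, the environment meets the conditions of Definition 3 with probability $1-o(1)$.

Put $v=0$ for FWER and $v=4k$ for FDR. Let $\mathcal G$ be the event that at most $\beta k$ targets are missed and at most $v$ decoys are reported. When the conditions of Definition 3 hold, these environments have at most $4k$ non-nulls. Reporting more than $4k$ decoys then makes over half of the discoveries false. Hence
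$$\mathbb P(\mathcal G)\ge1-3\alpha-o(1)\ge\tfrac14-o(1).$$

**Many hybrids are lightly sampled.** Let $\varepsilon=\eta/20$ and $m=(1+\varepsilon)s/n$. Call an arm *light* if it is pulled at most $m$ times in $(0,s]$. At least $\varepsilon n/(1+\varepsilon)$ arms are light. With probability $1-o(1)$, only $o(n)$ arms have a nonzero mean on $(0,s]$. In that case at least $\varepsilon n/2$ light arms have mean zero there.

Condition on the means and the history up to round $s$. The arms with mean zero are then hybrids independently, each with probability at least $k/n$. So with probability $1-o(1)$ there are at least $\varepsilon k/4$ light hybrids.

Let $i$ be a uniformly random arm. Write $\mathbb P_{\rm tar}$, $\mathbb P_{\rm hyb}$ and $\mathbb P_{\rm dec}$ for the laws given its type. For large $n$,
$$\mathbb P_{\rm hyb}(i\text{ is light},\ \mathcal G)=\frac1k\,\mathbb E\big[\mathbf 1_{\mathcal G}\cdot\#\{\text{light hybrids}\}\big]\ge\frac\varepsilon{20}.$$
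Let $\mathcal G_i\supseteq\mathcal G$ be defined like $\mathcal G$, but with arm $i$ left out of both counts. Its definition does not involve the type of $i$. One of the events
$$F_1=\{i\text{ is light and not reported}\}\cap\mathcal G_i,\qquad F_2=\{i\text{ is light and reported}\}\cap\mathcal G_i$$
has $\mathbb P_{\rm hyb}$-probability at least $\varepsilon/40$.

**Either choice is too costly.** Note that $(1+\varepsilon)(1+3\varepsilon)(1-\eta/2)\le1-\eta/4$.

Suppose first that the event is $F_1$. Lemma 5, applied on $(0,s]$, and (10) give $\mathbb P_{\rm tar}(F_1)\ge e^{-(1-\eta/4)B-O_\eta(1)}$. On the other hand, in every outcome at most $\beta k+1$ arms $j$ are missed targets for which $\mathcal G_j$ holds. Taking expectations,
$$k\,\mathbb P_{\rm tar}(F_1)\le\beta k+1\le3ke^{-B}.$$
These bounds are incompatible as $B\to\infty$.

Suppose instead that the event is $F_2$. The same counting gives $\mathbb P_{\rm dec}(F_2)\le(v+1)/d$. In case (i) this tends to zero, although $x=0$ forces $\mathbb P_{\rm dec}(F_2)=\mathbb P_{\rm hyb}(F_2)\ge\varepsilon/40$. In cases (ii) and (iii) it is at most $20e^{-L}$, while Lemma 5 and (10) give $\mathbb P_{\rm dec}(F_2)\ge e^{-(1-\eta/4)L-O_\eta(1)}$. These bounds are incompatible as $L\to\infty$. ∎

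## H Technical Lemma

The following is a standard change of measure, in a form that preserves the leading constant.

**Lemma 5.** *Draw an arm $i$, an oblivious $\pm1$-valued environment and any auxiliary labels from an arbitrary joint law. Fix a window $W$ and $\theta,\theta'\in[-\varepsilon,\varepsilon]$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the draw and a finite game when the mean of arm $i$ on $W$ is set to $\theta$ and $\theta'$ respectively.*

*Stop the game when arm $i$ is selected for the $(\lfloor m\rfloor+1)$-th time in $W$, before that outcome is seen. If this never happens, stop at the end of the game. If $F$ is determined by the draw and the stopped game, and $\mathbb P(F)\ge q>0$, then*
$$\mathbb P'(F)\ge\frac q2\exp\Big(-(1+3\varepsilon)\frac{m(\theta-\theta')^2}2-\frac1{\varepsilon q}\Big).$$

*Proof.* Let $g=|\theta-\theta'|$. We may assume $mg>0$. The log-likelihood ratio $Z$ of the stopped game is a sum of at most $m$ terms $\log\frac{1+\theta X}{1+\theta'X}$.

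Under $\mathbb P$, the conditional mean of each term is a Kullback–Leibler divergence whose second derivative in $\theta$ is $1/(1-\theta^2)$. That mean is therefore at most $g^2/(2(1-\varepsilon^2))\le(1+\varepsilon)g^2/2$. The two possible values of a term differ by at most $2g/(1-\varepsilon^2)$, so its conditional variance is at most $2g^2$.

By Chebyshev's inequality for the centered sum, with $\mathbb P$-probability at least $1-q/2$,
$$Z\le(1+\varepsilon)\frac{mg^2}2+2g\sqrt{\frac mq}\le(1+3\varepsilon)\frac{mg^2}2+\frac1{\varepsilon q}.$$
The intersection of this event with $F$ has probability at least $q/2$. The claim follows from $\mathbb P'(F)=\mathbb E[e^{-Z}\mathbf 1_F]$. ∎
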